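# A Product Law for Probability Density Estimation with Touchstone Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of choosing a density from a given class so that it predicts the expectation of a random test function. Shawe-Taylor and Dolia charged the complexity of the class to the number of sampled test functions. We show that its metric entropy can be charged to the *product* of this number and the number of data points. For a class of $M$ densities, the total sample needed for accuracy $\epsilon$ falls to order $\epsilon^{-2}+\epsilon^{-1}\sqrt{\ln M}$. For finite classes we prove a matching lower bound in both sample sizes, the class size and the confidence.

## 1 Introduction

A fitted density is usually consulted through a limited range of questions, such as the values of certain marginals. Shawe-Taylor and Dolia [11] formalised this with a *touchstone class*, a family $\mathcal F$ of test functions carrying a probability distribution. A learner sees $m_x$ points from an unknown density $p\in\mathcal P$ and $m_f$ random test functions. It must return a member of $\mathcal P$ that nearly agrees with $p$ on the expectation of a fresh test function.

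Their main theorem [11, Theorem 11] concerns a loss with Lipschitz constant $L$. Suppose that the Rademacher complexity of $\mathcal P$, viewed as a class of functions on $\mathcal F$, is at most $\epsilon$ once the sample size reaches a polynomial $Q(1/\epsilon)$. Then empirical loss minimisation attains error $\epsilon$ with confidence $1-\delta$ when

$$m_f=\max\Big\{Q(4/\epsilon),\ \frac{72}{\epsilon^2}\ln\frac4\delta\Big\},\qquad m_x=\frac{8L^2}{\epsilon^2}\ln\frac{4m_f}{\delta}.\tag{1}$$

Here the data only supply labels for the sampled functions, and extra data never reduce $m_f$.

Our main result, Theorem 14, shows that the two sample sizes multiply. Cover $\mathcal P$ by any $M$ cells. Rademacher complexity is then paid only for differences within cells, and the choice between cells costs

$$\sqrt{\frac{\ln M}{m_x\,m_f}}.$$

A single cell recovers the theorem of [11], with a better dependence on the confidence and no $\ln m_f$ in $m_x$. For classes of $e^K$ densities, absolute loss and fixed confidence, the conditions

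$$m_x\gtrsim 1/\epsilon^2,\qquad m_xm_f\gtrsim K/\epsilon^2\tag{2}$$

are sufficient and, in the worst case, necessary, once $m_f$ exceeds a constant.

We give two applications. At fixed accuracy, a Bayesian network of bounded in-degree on $d$ binary variables can be learned for any distribution of queries from $O(\sqrt{d\ln d})$ samples of each kind. For the Gaussian kernel mixtures of support vector density estimation, with bounded centres in fixed dimension, $O(\epsilon^{-2})$ data points and polylogarithmically many test functions suffice.

We now turn to earlier work. For $e^K$ densities, (1) asks for order $K/\epsilon^2$ functions, which standard localisation [2] reduces to $K/\epsilon$. Generalisation from sampled queries is also used in private data release [5]. Alternatively one can ignore the sampled functions and seek uniform accuracy. Song et al. [13] do this for the unit ball of a reproducing kernel Hilbert space. Hypothesis selection does it for all bounded functions with order $K/\epsilon^2$ data points; see Yatracos [16] and the recent work [4, 9]. For general finite classes, each approach needs one of the two samples to be linear in $K$, and Proposition 21 shows that no better analysis can change this. We know of no earlier trade-off of the form (2).

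The proof builds on two known ideas. Sequential mixture prediction finds a density within expected relative entropy $K/m_x$ of the target (Yang and Barron [15]). A relative entropy ball of radius $\rho$ has Rademacher complexity of order $\sqrt{\rho/m_f}$ (Kakade, Sridharan and Tewari [8]). Our starting point is that these can be composed, even when $K/m_x$ is so large that the first estimate is useless in $L_1$.

To handle arbitrary cells we predict against their convex hulls using least favourable members, as in Le Cam's tests [10]. The closest work is that of Appel and Kosoy [1], who bound the cumulative squared Hellinger distance from an online prediction to the true one of finitely many convex sets. Our test of order one is a variant of their result, and our auxiliary cell plays the role of their uniform bettor. A Hellinger bound is vacuous when $m_x\ll K$, so we need a Rényi divergence whose order is tuned to $m_f$. The corresponding predictor is Sibson's power mean [12].

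## 2 Learning model

All densities are taken with respect to a fixed $\sigma$-finite measure on a measurable space $\mathcal X$. We abbreviate $\mathbb E_q[f]$ to $q(f)$, and write $m=m_x$ and $n=m_f$.

**Definition 1** *A touchstone class is a set $\mathcal F$ of measurable functions $\mathcal X\to[0,1]$ together with a distribution $\mu$ on $\mathcal F$. If the target density is $p$, the error of $\hat p$ is*

$$\mathrm{err}(\hat p)=\mathbb E_{f\sim\mu}\big[\ell(p(f),\hat p(f))\big].$$

*The loss $\ell:[0,1]^2\to[0,1]$ is symmetric, vanishes on the diagonal, obeys the triangle inequality and is $L$-Lipschitz in each argument, where $L>0$.*

**Definition 2** *A learner for $\mathcal P$ receives independent samples $x_1,\dots,x_m\sim p$ and $f_1,\dots,f_n\sim\mu$, where $p\in\mathcal P$, and returns $\hat p\in\mathcal P$. It knows $\mathcal P$ and $\mathcal F$, but has no other access to $p$ or $\mu$.*

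This is the setting of the algorithm in [11, Theorem 11]. We write $\hat{\mathbb E}_x$ and $\hat{\mathbb E}_f$ for averages over the two samples. As usual, suprema over $\mathcal P$ and approximate minimisers are assumed measurable.

**Definition 3** *Let $\mathcal P_{\mathcal F}=\{f\mapsto q(f):q\in\mathcal P\}$. A cover of $\mathcal P$ is a family of nonempty cells $\mathcal P_1,\dots,\mathcal P_M$ with union $\mathcal P$. Its difference class and its width are*

$$\mathcal D=\{f\mapsto q(f)-q'(f):\ q,q'\text{ lie in a common cell}\},\qquad \eta=\sup_{g\in\mathcal D}\sup_{f\in\mathcal F}|g(f)|.$$

*We write $\mathcal N(\eta)$ for the least number of cells in a cover of width at most $\eta$.*

**Example 4** *The cover with one cell has $\mathcal D=\mathcal P_{\mathcal F}-\mathcal P_{\mathcal F}$. The cover of a finite class by singletons has $\mathcal D=\{0\}$ and $\eta=0$. Width is measured only through $\mathcal F$, so a narrow cell may contain mutually singular densities.*

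**Example 5** *Let $\mathcal P$ consist of all Bayesian networks on $\{0,1\}^d$ with in-degree at most $r$. There are at most $(d+1)^{rd}$ graphs, each with at most $d2^r$ conditional probabilities. Specify a cell by a graph and an interval of length at most $\eta/d$ for each probability. Two networks in one cell can be coupled, variable by variable, to disagree with probability at most $\eta$. Hence, for every $\mathcal F$,*

$$\ln\mathcal N(\eta)\le rd\ln(d+1)+d2^r\ln\lceil d/\eta\rceil .$$

## 3 Analysis Framework

Our learner has two phases. It first uses the data to discard cells, and then minimises the empirical loss over the cells that remain. We begin with the standard tools.

**Definition 6** *For a class $\mathcal G$ of real functions on $\mathcal F$ and independent uniform signs $\sigma_j$, let*

$$\hat R_n(\mathcal G)=\mathbb E_\sigma\sup_{g\in\mathcal G}\frac2n\sum_{j=1}^n\sigma_jg(f_j),\qquad R_n(\mathcal G)=\mathbb E_{f_1,\dots,f_n\sim\mu}\,\hat R_n(\mathcal G).$$

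**Theorem 7** *(See [3] for (a)–(c) and [2, Theorem 2.1] for (d).)*

*(a) Hoeffding's lemma. If $Z$ takes values in an interval of length one, then $\ln\mathbb E e^{tZ}\le t\,\mathbb EZ+t^2/8$ for all real $t$.*

*(b) McDiarmid's inequality. Suppose a function of $m$ independent variables changes by at most $1/m$ when one variable changes. Then it exceeds its mean by more than $\sqrt{\lambda/(2m)}$ with probability at most $e^{-\lambda}$.*

*(c) Contraction. If each $\phi_j$ is $L$-Lipschitz and $V\subset\mathbb R^n$ is bounded, then $\mathbb E\sup_{v\in V}\sum_j\sigma_j\phi_j(v_j)\le L\,\mathbb E\sup_{v\in V}\sum_j\sigma_jv_j$.*

*(d) If every $g\in\mathcal G$ has values in $[0,b]$ and variance at most $v$, then with probability at least $1-e^{-\lambda}$,*

$$\sup_{g\in\mathcal G}\big(\mathbb E_\mu g-\hat{\mathbb E}_fg\big)\le2R_n(\mathcal G)+\sqrt{\frac{2v\lambda}n}+\frac{4b\lambda}{3n}.$$

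**Theorem 8 (Ekeland [6])** *Let $G$ be continuous and bounded above on a nonempty complete metric space, and let $\xi>0$. Then some point $q$ satisfies $G(q')\le G(q)+\xi\,\mathrm{dist}(q,q')$ for all $q'$.*

Fix a cover with $M$ cells, integers $m,n\ge1$ and $\delta\in(0,1)$. Put

$$H=1+\ln(M+1),\qquad\lambda=\ln(4/\delta).$$

Let $\mathcal C_\theta$ be the closed convex hull of $\mathcal P_\theta$ in $L_1$. Its members are densities. Add an auxiliary cell $\mathcal C_0$ consisting of one everywhere positive density. We use finite-valued versions of all densities.

For an integer $k\ge1$ put $\alpha=k/(k+1)$. Given a density $q$ and a function $s>0$ with $\int s\le1$, define the Rényi divergence

$$D_k(q,s)=-(k+1)\ln\int q^\alpha s^{1-\alpha}.$$

It is finite, and nonnegative by Hölder's inequality. The first lemma picks a representative of every cell simultaneously.

**Lemma 9** *Let $0\in J\subseteq\{0,\dots,M\}$, let $(w_\theta)_{\theta\in J}$ be positive weights with sum at most one, and let $\tau>0$. There are $q_\theta\in\mathcal C_\theta$ such that*

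$$s=\Big(\sum_{\theta\in J}w_\theta q_\theta^\alpha\Big)^{1/\alpha}$$

*is positive, has integral at most one, and satisfies*

$$\int p\,(s/q_\theta)^{1-\alpha}\le(1+\tau)\int q_\theta^\alpha s^{1-\alpha}\qquad\text{for all }\theta\in J,\ p\in\mathcal C_\theta.\tag{3}$$

*The left integrand is read as $0$ where $p=0$, and as $+\infty$ where $q_\theta=0<p$.*

**Proof:** For any $q=(q_\theta)\in\prod_{\theta\in J}\mathcal C_\theta$, define $s$ as above and let $G(q)=\int s$. The auxiliary cell makes $s$ positive. Jensen's inequality gives $s\le\sum_\theta w_\theta q_\theta$, so $G\le1$.

The product space is complete under the sum of the $L_1$ distances. Every convergent sequence in it has a subsequence that converges almost everywhere under an integrable bound, so $G$ is continuous. Take the point $q$ given by Theorem 8 for $\xi=\frac\tau2\min_\theta w_\theta^{1/\alpha}$.

Fix $\theta$ and $p\in\mathcal C_\theta$. For $h\in[0,1]$, let $s_h$ be obtained from $s$ by replacing $q_\theta$ with $q_\theta+h(p-q_\theta)$. The choice of $q$ gives

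$$\int\frac{s_h-s}{h}\le2\xi\qquad(0<h\le1).$$

Power means of order $\alpha<1$ are concave. Hence the integrand increases as $h\downarrow0$, and it is bounded below by the integrable function $s_1-s$. Since $s>0$, its pointwise limit, with the stated conventions, is

$$w_\theta\big[p\,(s/q_\theta)^{1-\alpha}-q_\theta^\alpha s^{1-\alpha}\big].$$

By monotone convergence,

$$\int p\,(s/q_\theta)^{1-\alpha}\le\int q_\theta^\alpha s^{1-\alpha}+\frac{2\xi}{w_\theta}.$$

Finally, $s\ge w_\theta^{1/\alpha}q_\theta$ implies $\tau\int q_\theta^\alpha s^{1-\alpha}\ge\tau w_\theta^{1/\alpha-1}\ge2\xi/w_\theta$. This proves (3). □

**Definition 10** *The test of order $k$ starts from weights $w_{1,\theta}=1/(M+1)$ for $0\le\theta\le M$. For $i=1,\dots,m$ it does the following.*

1. *Apply Lemma 9 with $\tau=1/m$ to the cells of positive weight, obtaining $q_{i,\theta}$ and $s_i$.*
2. *Let $w_{i+1,\theta}$ be $w_{i,\theta}\,(q_{i,\theta}(x_i)/s_i(x_i))^\alpha$, rounded down to the set $\{0\}\cup\{e^{-j/m}:j=0,1,\dots\}$. Zero weights stay zero.*

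*A cell $\theta\ge1$ passes if $w_{m+1,\theta}>0$ and*

$$\frac1m\sum_{i=1}^mD_k(q_{i,\theta},s_i)\le\rho_k:=\frac{k+1}m\Big(\frac Hk+1+\lambda\Big).$$

Before rounding, the new weights sum to one, and the auxiliary cell always keeps a positive weight. So Lemma 9 applies in every round. Rounding leaves only countably many weight vectors, and we fix the outcome of Lemma 9 for each in advance. Thus $q_{i,\theta}$ and $s_i$ are measurable functions of $x_1,\dots,x_{i-1}$.

**Lemma 11** *If $p\in\mathcal P_\theta$, then cell $\theta$ passes the test of order $k$ with probability at least $1-e^{-\lambda}$.*

**Proof:** By (3) and induction, almost surely $q_{i,\theta}(x_i)>0$ in every round, so the weight of $\theta$ stays positive. Each rounding loses at most a factor $e^{1/m}$. Therefore

$$1\ge w_{m+1,\theta}\ge e^{-H}\prod_{i=1}^m\big(q_{i,\theta}(x_i)/s_i(x_i)\big)^\alpha.\tag{4}$$

Define

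$$Y_i=\frac{\big(s_i(x_i)/q_{i,\theta}(x_i)\big)^{1-\alpha}}{(1+1/m)\int q_{i,\theta}^\alpha s_i^{1-\alpha}}.$$

By (3), $\mathbb E[Y_i\mid x_1,\dots,x_{i-1}]\le1$. Markov's inequality gives $\sum_i\ln Y_i\le\lambda$ with probability at least $1-e^{-\lambda}$. On the other hand, (4) and $(1-\alpha)/\alpha=1/k$ give

$$\sum_i\ln Y_i\ge-\frac Hk-1+\frac1{k+1}\sum_iD_k(q_{i,\theta},s_i).$$

Together these inequalities show that the cell passes. □

Run the tests of orders $1$ and $n$ on the same data. Let $T$ be the set of cells passing both, and put $\mathcal S=\bigcup_{\theta\in T}\mathcal P_\theta$. If $T$ is empty, put $\mathcal S=\mathcal P$. The set $\mathcal S$ does not depend on $f_1,\dots,f_n$. The next lemma is where the sample sizes multiply.

**Lemma 12** *Suppose $T$ is nonempty.*

*(a) For all $f_1,\dots,f_n\in\mathcal F$, we have $\hat R_n(\mathcal S_{\mathcal F})\le\hat R_n(\mathcal D)+2\sqrt{\rho_n/n}$.*

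*(b) For all $q,q'\in\mathcal S$ and $f\in\mathcal F$, we have $|q(f)-q'(f)|\le2\eta+2\sqrt{\rho_1}$.*

**Proof:** (a) Use the test of order $n$, so that $\alpha=n/(n+1)$. Put

$$\bar q_\theta=\frac1m\sum_{i=1}^mq_{i,\theta}\in\mathcal C_\theta,\qquad Z(x)=\frac1n\sum_{j=1}^n\sigma_j\Big(f_j(x)-\frac12\Big)\in\Big[-\frac12,\frac12\Big].$$

The constant term in $Z$ has mean zero over the signs, so $\hat R_n(\mathcal S_{\mathcal F})=2\,\mathbb E_\sigma\sup_{q\in\mathcal S}q(Z)$.

A continuous linear functional has the same infimum on $\mathcal C_\theta$ as on $\mathcal P_\theta$. Hence for $q\in\mathcal P_\theta$,

$$q(Z)\le\bar q_\theta(Z)+\sup_{q'\in\mathcal P_\theta}\big(q(Z)-q'(Z)\big).$$

It follows that

$$\hat R_n(\mathcal S_{\mathcal F})\le\hat R_n(\mathcal D)+2\,\mathbb E_\sigma\max_{\theta\in T}\bar q_\theta(Z).\tag{5}$$

Let $t>0$. Since $\alpha/n=1-\alpha$, Hölder's inequality gives

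$$\int q_{i,\theta}^\alpha s_i^{1-\alpha}\le\Big(\int q_{i,\theta}\,e^{-tZ/n}\Big)^\alpha\Big(\int s_i\,e^{tZ}\Big)^{1-\alpha}.$$

Take logarithms, multiply by $n+1$, and apply Theorem 7(a) to the first factor. This yields

$$t\,q_{i,\theta}(Z)\le D_n(q_{i,\theta},s_i)+\frac{t^2}{8n}+\ln\int s_ie^{tZ}.$$

Averaging over $i$, we find for every $\theta\in T$ that

$$t\,\bar q_\theta(Z)\le\rho_n+\frac{t^2}{8n}+\frac1m\sum_{i=1}^m\ln\int s_ie^{tZ}.$$

The right side does not depend on $\theta$. For each $x$, independence of the signs gives $\mathbb E_\sigma e^{tZ(x)}\le e^{t^2/(8n)}$. Since $\int s_i\le1$, Jensen's inequality then gives $\mathbb E_\sigma\ln\int s_ie^{tZ}\le t^2/(8n)$. Thus

$$\mathbb E_\sigma\max_{\theta\in T}\bar q_\theta(Z)\le\frac{\rho_n}t+\frac t{4n}.$$

Choose $t=2\sqrt{n\rho_n}$ and substitute into (5).

(b) Now take $q_{i,\theta}$, $s_i$ and $\bar q_\theta$ from the test of order $1$. We have

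$$\|\sqrt{q_{i,\theta}}-\sqrt{s_i}\|_2^2\le2-2\int\sqrt{q_{i,\theta}s_i}\le D_1(q_{i,\theta},s_i).$$

Any two densities satisfy $|q(f)-q'(f)|\le\frac12\|q-q'\|_1\le\|\sqrt q-\sqrt{q'}\|_2$. So for $\theta,\theta'\in T$,

$$|\bar q_\theta(f)-\bar q_{\theta'}(f)|\le\frac1m\sum_i\Big(\sqrt{D_1(q_{i,\theta},s_i)}+\sqrt{D_1(q_{i,\theta'},s_i)}\Big)\le2\sqrt{\rho_1}.$$

Also $|q(f)-\bar q_\theta(f)|\le\eta$ for $q\in\mathcal P_\theta$, because $\bar q_\theta\in\mathcal C_\theta$. The triangle inequality completes the proof. □

For the second phase we use a routine rescaling argument of the kind found in [2].

**Lemma 13** *Let $a\ge0$ and $b>0$, and let $\mathcal G$ be a class of $[0,b]$-valued functions on $\mathcal F$ containing $0$. With probability at least $1-e^{-\lambda}$, every $g\in\mathcal G$ with $\hat{\mathbb E}_fg\le a$ satisfies*

$$\mathbb E_\mu g\le r:=2a+4R_n(\mathcal G)+5b\lambda/n.$$

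**Proof:** Let $\mathcal G'=\{rg/\mathbb E_\mu g:\ g\in\mathcal G,\ \mathbb E_\mu g>r\}$, which we may assume is nonempty. Its members have mean $r$, values in $[0,b]$ and variance at most $br$. The scaling factors lie in $[0,1]$ and $0\in\mathcal G$, so $R_n(\mathcal G')\le R_n(\mathcal G)$.

Apply Theorem 7(d) to $\mathcal G'$ and use $\sqrt{2br\lambda/n}\le r/2+b\lambda/n$. With the stated probability, every $g\in\mathcal G$ with $\mathbb E_\mu g>r$ has

$$\hat{\mathbb E}_fg\ge\hat{\mathbb E}_f\frac{rg}{\mathbb E_\mu g}\ge\frac r2-2R_n(\mathcal G)-\frac{7b\lambda}{3n}>a.\qquad\square$$

We are ready for the main result.

**Theorem 14** *Take any cover of $\mathcal P$ with $M$ cells, difference class $\mathcal D$ and width $\eta$. Let $H=1+\ln(M+1)$ and $\lambda=\ln(4/\delta)$. Let $\hat p$ minimise*

$$\hat{\mathbb E}_f\big[\ell(q(f),\hat{\mathbb E}_x[f])\big]$$

*over $q\in\mathcal S$, to within $L/\sqrt{m_x}$. Then for every $p\in\mathcal P$, every $\mu$ and all $m_x,m_f\ge1$, with probability at least $1-\delta$,*

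$$\mathrm{err}(\hat p)\le4LR_{m_f}(\mathcal D)+22L\sqrt{\frac\lambda{m_x}}+12L\sqrt{\frac H{m_xm_f}}+\frac{5b\lambda}{m_f},\tag{6}$$

*where $b=\min\big\{1,\ 2L\eta+4L\sqrt{(H+\lambda)/m_x}\big\}$.*

**Proof:** By Lemma 11, a fixed cell containing $p$ passes both tests except with probability $\delta/2$.

Next condition on $f_1,\dots,f_n$. The quantity $\hat{\mathbb E}_f|\hat{\mathbb E}_x[f]-p(f)|$ has mean at most $1/(2\sqrt m)$, and changing one data point changes it by at most $1/m$. By Theorem 7(b), except with probability $\delta/4$,

$$\hat{\mathbb E}_f\big|\hat{\mathbb E}_x[f]-p(f)\big|\le\frac1{2\sqrt m}+\sqrt{\frac\lambda{2m}}.$$

When this holds and $p\in\mathcal S$, the triangle inequality and the choice of $\hat p$ give

$$\hat{\mathbb E}_f\big[\ell(p(f),\hat p(f))\big]\le2\,\hat{\mathbb E}_f\big[\ell(p(f),\hat{\mathbb E}_x[f])\big]+\frac L{\sqrt m}\le a:=\frac{L(2+\sqrt{2\lambda})}{\sqrt m}.$$

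Now condition instead on any data for which the cell of $p$ passes both tests. The class

$$\mathcal G=\{f\mapsto\ell(p(f),q(f)):q\in\mathcal S\}$$

is then fixed and contains $0$, while $f_1,\dots,f_n$ are still independent draws from $\mu$. Since $\rho_1\le4(H+\lambda)/m$, Lemma 12(b) shows that $\mathcal G$ takes values in $[0,b]$. Contraction and Lemma 12(a) give

$$R_n(\mathcal G)\le LR_n(\mathcal D)+2L\sqrt{\rho_n/n},\qquad\frac{\rho_n}n\le\frac{2H}{mn}+\frac{2(1+\lambda)}m.$$

The conclusion of Lemma 13 for this class fails with conditional probability at most $\delta/4$. Outside the three exceptional events,

$$\mathrm{err}(\hat p)\le4LR_n(\mathcal D)+L\,\frac{4+2\sqrt{2\lambda}+8\sqrt{2(1+\lambda)}}{\sqrt m}+8\sqrt2\,L\sqrt{\frac H{mn}}+\frac{5b\lambda}n.$$

As $\lambda\ge\ln4$, the numerator of the second term is at most $22\sqrt\lambda$. This gives (6). □

The coarsest cover returns us to the hypothesis of [11].

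**Corollary 15** *Suppose that, for all $\epsilon>0$, $R_n(\mathcal P_{\mathcal F})\le\epsilon$ whenever $n\ge Q(1/\epsilon)$. Then error $\epsilon$ is attained with probability at least $1-\delta$ provided that*

$$m_x\ge(108L/\epsilon)^2\lambda,\qquad m_f\ge\max\{Q(24L/\epsilon),\ 15\lambda/\epsilon\}.$$

**Proof:** Take $M=1$. Then $R_n(\mathcal D)\le2R_n(\mathcal P_{\mathcal F})$ and $12\sqrt H\le14\sqrt\lambda$. So (6) is at most $8LR_n(\mathcal P_{\mathcal F})+36L\sqrt{\lambda/m}+5\lambda/n$, and each term is at most $\epsilon/3$. □

We have not optimised the numerical constants. The factor $L$ inside $Q$ comes from contraction, a step that (1) leaves implicit. Finer covers give the product law.

**Corollary 16** *Suppose $\mathcal N(\eta)<\infty$, and let $H(\eta)=1+\ln(\mathcal N(\eta)+1)$. If $m_f\ge\lambda$, there is a learner that with probability at least $1-\delta$ satisfies*

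$$\mathrm{err}(\hat p)\le L\left(18\eta+42\sqrt{\frac\lambda{m_x}}+32\sqrt{\frac{\lambda H(\eta)}{m_xm_f}}\right).$$

**Proof:** Apply (6) to a smallest cover of width at most $\eta$. Then $R_n(\mathcal D)\le2\eta$. Since $1\le\lambda\le n$, we also have

$$5b\lambda/n\le10L\eta+20L\sqrt{\lambda H/(mn)}+20L\sqrt{\lambda/m}.$$

Collecting terms gives the claim. □

We draw attention to three consequences, each for fixed $L$ and $\delta$.

- For $e^K$ densities, the conditions (2) suffice. Balancing them gives $m_x+m_f=O(\epsilon^{-2}+\sqrt K/\epsilon)$.
- If $\ln\mathcal N(\eta)\le\eta^{-\beta}$ for all $\eta$, where $\beta>0$, the error is $O\big(m_x^{-1/2}+(m_xm_f)^{-1/(\beta+2)}\big)$. The second term is the familiar entropy rate, evaluated at sample size $m_xm_f$.
- For the networks of Example 5, with $r$ and $\epsilon$ fixed, $m_x=m_f=O(\sqrt{d\ln d})$ suffices for every touchstone class, including marginals of unbounded order.

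## 4 Support Vector Density Estimation

Let $\kappa(\cdot,\mathbf z)$ be the normal density on $\mathbb R^d$ with mean $\mathbf z$ and covariance $\sigma^2I$. Let $\mathcal P$ consist of the mixtures $q_\pi=\int\kappa(\cdot,\mathbf z)\,d\pi(\mathbf z)$, where $\pi$ is a probability measure on the ball $\|\mathbf z\|\le R\sigma$. This includes the support vector expansions of [11] whose centres lie in that ball.

The following entropy estimate uses the moment matching idea of Ghosal and van der Vaart [7].

**Lemma 17** *Let $0<\eta<1$ and $U=\lceil e^2R^2+2\ln(2/\eta)\rceil$. For every $\mathcal F$,*

$$\ln\mathcal N(\eta)\le\binom{U+d}d\ln\Big(1+\frac{4e^{R^2/2}}\eta\Big).$$

**Proof:** Rescale so that $\sigma=1$, and let $\varphi$ be the standard normal density. By the generating function of the Hermite polynomials, the coefficients of $q_\pi/\varphi$ in the orthonormal Hermite basis of $L_2(\varphi)$ are

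$$v_{\mathbf k}(\pi)=\frac1{\sqrt{\mathbf k!}}\int\mathbf z^{\mathbf k}\,d\pi(\mathbf z),\qquad\mathbf k\in\{0,1,\dots\}^d.$$

Jensen's inequality and the multinomial theorem give $\sum_{|\mathbf k|=j}v_{\mathbf k}^2\le R^{2j}/j!$. In particular $\|v\|_2\le e^{R^2/2}$. For $j>U$ we have $R^{2j}/j!\le(eR^2/j)^j\le e^{-j}$. So the coefficients of degree above $U$ have norm at most $e^{-U/2}\le\eta/2$.

The remaining coefficients lie in a ball of radius $e^{R^2/2}$ in dimension $\binom{U+d}d$. By the volume bound, this is covered by at most $(1+4e^{R^2/2}/\eta)^{\binom{U+d}d}$ balls of radius $\eta/2$. If two mixtures fall in the same ball, the Cauchy–Schwarz inequality gives

$$|q_\pi(f)-q_{\pi'}(f)|\le\tfrac12\|q_\pi-q_{\pi'}\|_1\le\tfrac12\|v(\pi)-v(\pi')\|_2\le\eta.\qquad\square$$

**Theorem 18** *Fix $d,R,L$ and $\delta$. For every touchstone class and $0<\epsilon\le1/2$, these mixtures can be learned to error $\epsilon$, with probability at least $1-\delta$, from*

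$$m_x=O(\epsilon^{-2}),\qquad m_f=O\big(\ln^{d+1}(1/\epsilon)\big).$$

**Proof:** Take $\eta=\min\{1/2,\epsilon/(54L)\}$. Lemma 17 gives $H(\eta)=O(\ln^{d+1}(1/\epsilon))$. Apply Corollary 16 with $m_x=\lceil(126L/\epsilon)^2\lambda\rceil$ and $m_f=\lceil\max\{\lambda,H(\eta)\}\rceil$. □

The kernel bound in [11, Theorem 15] needs order $\epsilon^{-2}$ test functions, and requires them to be integrable. Theorem 18 also covers the orthants and halfspaces used in the experiments of that paper.

## 5 Lower Bounds

In this section the loss is $\ell(y,y')=|y-y'|$, and learners may be randomised. We use two standard testing bounds [14].

- *Fano's inequality.* A uniform index among $N$ is guessed with probability at most $(I+\ln2)/\ln N$, where $I$ is its mutual information with the observation.
- *The Bretagnolle–Huber inequality.* Any test between two laws at relative entropy $D$ errs, under one of them, with probability at least $e^{-D}/4$.

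Our construction has parameters $B,N\in\mathbb N$, $\Delta\in(0,1/4]$ and $u\in(0,1]$. Let $\mathcal X=\{0,1\}^{B\times N}$, viewed as $B$ blocks of $N$ bits. Let $\mathcal F$ consist of the coordinate functions and the zero function.

For $\mathbf a\in\{1,\dots,N\}^B$, let $p_{\mathbf a}$ have independent bits. Bit $a_j$ of block $j$ has mean $1/2+\Delta$, and all other bits have mean $1/2$. These $N^B$ densities form $\mathcal P$. The distribution $\mu_{\mathbf a}$ returns the zero function with probability $1-u$. Otherwise it picks a uniform block $j$ and returns coordinate $a_j$ of that block. Under $(p_{\mathbf a},\mu_{\mathbf a})$,

$$\mathrm{err}(p_{\mathbf a'})=u\Delta\,\frac{|\{j:a'_j\ne a_j\}|}B.\tag{7}$$

**Lemma 19** *Let $\mathbf a$ be uniform, $N\ge16$ and $16m\Delta^2\le\ln N$.*

*(a) Condition on the blocks from which the sampled functions come. If block $j$ is not among them, any learner guesses $a_j$ with probability at most $1/2$.*

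*(b) If $B=2n$ and $u=1$, any learner has error at least $\Delta/8$ with probability at least $1/7$.*

*For learners that see the data only through the values $f_l(x_i)$ of the sampled functions, both claims hold without the condition on $m$.*

**Proof:** (a) The choice of blocks is independent of $\mathbf a$ and of the data. Given this choice, the pair consisting of $a_j$ and the data in block $j$ is independent of everything else the learner sees. Given $a_j$, the data in block $j$ have relative entropy at most $4m\Delta^2$ from uniform bits. Hence $I\le4m\Delta^2\le\frac14\ln N$, and Fano's inequality gives the claim. A learner that sees only the values $f_l(x_i)$ has $I=0$.

(b) At least half of the blocks are not sampled. So the fraction $W\in[0,1]$ of wrong blocks has mean at least $1/4$. This forces $\Pr(W\ge1/8)\ge1/7$, and (7) applies. □

**Theorem 20** *Let $K\ge\ln2$, $0<\delta\le1/8$, $\lambda=\ln(4/\delta)$, $m_x\ge1$ and $m_f\ge\lambda$. Put*

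$$\Psi=\min\left\{1,\ \sqrt{\frac\lambda{m_x}}+\sqrt{\frac K{m_xm_f}}+\frac\lambda{m_f}\min\Big\{1,\sqrt{\frac K{m_x}}\Big\}\right\}.$$

*There are absolute constants $c,C>0$ with the following properties.*

*(a) Every class of at most $e^K$ densities has a learner whose error is at most $C\Psi$ with probability at least $1-\delta$, for all $p$ and $\mu$.*

*(b) For some such class and some $\mathcal F$, every learner has error at least $c\Psi$ with probability greater than $\delta$, for some $p$ and $\mu$.*

**Proof:** Part (a) is Theorem 14 with singleton cells, using $H\le4K$ and $\lambda\le n$.

For (b) it is enough to treat the three terms separately, each truncated at one, and then keep the construction that gives the largest bound. Put $\gamma=\ln(1/(4\delta))$, so that $\lambda/5\le\gamma\le\lambda$.

*First term.* Take one bit with mean $1/2$ or $1/2+\Delta$, where $\Delta=\frac14\min\{1,\sqrt{\gamma/m}\}$. Let that bit be the only test function. The two laws of the data have relative entropy at most $\gamma/4$. Under one of them, the learner has error $\Delta$ with probability at least $e^{-\gamma/4}/4>\delta$.

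*Second term.* If $K<2n\ln16$, this term is at most twice the first. Otherwise take

$$B=2n,\qquad u=1,\qquad N=\lfloor e^{K/(2n)}\rfloor,\qquad\Delta=\tfrac14\min\{1,\sqrt{(\ln N)/m}\}.$$

Then $N\ge16$, $N^B\le e^K$ and $\ln N\ge K/(4n)$. Lemma 19(b) gives error at least $\Delta/8$ with probability at least $1/7>\delta$.

*Third term.* If $K<\ln16$, this term is at most the first. Otherwise take

$$B=1,\qquad u=\frac\gamma{2n},\qquad N=\lfloor e^K\rfloor,\qquad\Delta=\tfrac14\min\{1,\sqrt{(\ln N)/m}\}.$$

Here $\ln N\ge K/2$ and $u\le1/2$. All sampled functions are zero with probability $(1-u)^n\ge e^{-2un}=4\delta$. By Lemma 19(a) and (7), the error is $u\Delta$ with probability at least $2\delta$.

In the last two cases the probability is an average over $\mathbf a$, so the same bound holds for some fixed $\mathbf a$. □

The entropy rate after Corollary 16 is also sharp in the worst case. Take $K=(mn)^{\beta/(\beta+2)}$ in the construction for the second term. The whole class then has width at most $\Delta\le(mn)^{-1/(\beta+2)}$. So $\ln\mathcal N(\eta)=0$ for $\eta\ge\Delta$, and $\ln\mathcal N(\eta)\le K\le\eta^{-\beta}$ for $\eta<\Delta$. The two-point class used for the first term satisfies the same entropy condition.

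Our last result separates Theorem 14 from the earlier methods. It also shows that Rademacher complexity alone cannot yield a product law.

**Proposition 21** *Let $m,n\ge1$ and $0<\Delta\le1/4$. In each case below, the stated error occurs with probability at least $1/7$ for some $p$ and $\mu$.*

*(a) There is a class with $\ln|\mathcal P|=2n\ln16$ on which every learner that sees the data only through the sampled functions has error at least $1/32$, whatever $m$ is.*

*(b) If $N\ge16$ and $16m\Delta^2\le\ln N$, there is a class of size $N$ on which every learner that ignores the sampled functions has error at least $\Delta$.*

*(c) However large $m$ is, there is a finite class with $R_n(\mathcal P_{\mathcal F})\le2\Delta$ for all $\mu$ on which every learner has error at least $\Delta/8$.*

**Proof:** For (a), use the last assertion of Lemma 19 with $B=2n$, $u=1$, $N=16$ and bias $1/4$. For (b), use Lemma 19(a) with $B=u=1$ and no sampled functions. For (c), use Lemma 19(b) with $N$ sufficiently large. Every $p_{\mathbf a}(f)$ is within $\Delta$ of the expectation of $f$ under uniform bits, so $R_n(\mathcal P_{\mathcal F})\le2\Delta$. □

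Part (a) applies to the empirical loss minimiser of [11, Theorem 11], when ties are broken without further use of the data. At small constant accuracy it needs order $K$ samples on some classes of $e^K$ densities. The learner of Theorem 14 needs order $\sqrt K$ on all of them.

## 6 Conclusions

Data can shrink the Rademacher complexity of the plausible densities well before they identify the target. As a result, the entropy of a class is divided by the product of the two sample sizes. Theorem 14 combines this effect with the original Rademacher guarantee, and Theorem 20 determines the worst-case error for finite classes up to absolute constants.

These results concern sample size. The first phase keeps a weight for every cell and solves a variational problem over their convex hulls, so we make no claim of computational efficiency. It remains open whether the product law can be attained in polynomial time for structured classes such as the networks of Example 5.
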